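# Necessary and sufficient design conditions for the $L^2$ test in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reimherr and Nicolae (2014) test for association between scalar covariates and a functional response using the reduction in the sum of squared $L^2$ norms. They obtain a weighted chi-squared null limit when the number of covariates is fixed and the errors have two moments. We remove each restriction in turn and give necessary and sufficient conditions for asymptotically correct size. For every $q\ge2$, we characterize the designs for which the test is valid under all error laws with $q$ moments, assuming only that the residual degrees of freedom diverge. Below four moments, the criterion involves a weak $\ell^{q/2}$ bound on a contrast of leverages. At two moments, a cancellation condition is also needed. For $q<2$ and a fixed number of covariates, the tested covariates must be empirically Gaussian and satisfy a truncated fourth moment condition that has no finite-dimensional counterpart.

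*Key words:* functional data analysis, functional linear model, analysis of variance, many covariates, leverage, heavy tails.

## 1. Introduction

### 1.1. Association studies with functional phenotypes

Reimherr and Nicolae (2014), henceforth RN, related lung function curves from a childhood asthma trial to genetic markers, one marker at a time. Their statistic is equally natural for testing a large set of markers, or a factor with many levels, after adjusting for many other variables. Their theory does not cover these uses, nor does it cover very heavy-tailed phenotypes. Since the analyst knows the design but not the error law, we ask which designs make the $p$-value trustworthy.

### 1.2. Functional data analysis

Consider $N$ responses in $\mathcal H=L^2[0,1]$ following the model
$$\mathbf Y(t)=\mathbf X_1\boldsymbol\beta_1(t)+\mathbf X_2\boldsymbol\beta_2(t)+\boldsymbol\varepsilon(t).\tag{1}$$
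Here $\mathbf X_1$ contains an intercept and $J$ nuisance covariates, $\mathbf X_2$ contains $K$ tested covariates, and the errors are i.i.d. The hypothesis is $H_0:\boldsymbol\beta_2=0$. Let $\Lambda$ be the decrease in the residual sum of squared norms when $\mathbf X_2$ enters the model.

Theorem 4 of RN assumes fixed $J$ and $K$, i.i.d. covariates and $\mathrm E\|\varepsilon_1\|^2<\infty$. It states that under $H_0$
$$\Lambda\Rightarrow\sum_j\lambda_j\chi_j^2(K),\tag{2}$$
where the $\lambda_j$ are the eigenvalues of the error covariance operator $C$. Related tests appear in Shen and Faraway (2004) and Zhang and Chen (2007).

We replace these sufficient conditions by characterizations. Theorem 1 treats arbitrary $J$ and $K$ under $q\ge2$ moments. Theorem 4 treats fixed $J$ and $K$ under $q<2$ moments.

### 1.3. Alternative methodologies

For scalar responses and fixed $K$, the role of the largest leverage goes back to Huber (1973) and Arnold (1980). Box and Watson (1962) observed that the robustness of the $F$ test depends on how nearly normal the regressors are. Xia et al. (2026) and Zhang et al. (2026) revisit the protection that the design can give to the scalar test.

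Growing $K$ is studied by Akritas and Papadatos (2004), Calhoun (2011), Anatolyev (2012), Steinberger (2016) and Anatolyev and Sølvsten (2023). This literature typically assumes at least four error moments. In particular, the kurtosis-by-leverage term in Theorem 2(a) is, for scalar errors, that of Calhoun (2011).

The closest work for vector responses is Lou, Zhang and Wu (2023). They allow the error law to change with $N$, which we do not. Their limit theorem for $\Lambda$ requires $\operatorname{Var}\|\varepsilon_1\|^2<\infty$, and they reach $2+\delta$ moments by modifying the statistic. Sufficient conditions for normality of quadratic forms are given by de Jong (1987) and Bhansali, Giraitis and Kokoszka (2007). To our knowledge, the characterizations below for $q<4$ are new even for the classical scalar $F$ test.

### 1.4. Overview

Section 2 presents the design conditions, and Section 3 explains where they come from. Section 4 gives examples. Section 5 applies the results to the sampling model of RN, and Section 6 concludes. Theorems are stated in Appendix A and proved in Appendix B.

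## 2. Methodology

We treat the design as nonrandom. Let $Q$ and $M$ be the projections onto the orthogonal complements of the column spaces of $\mathbf X_1$ and $(\mathbf X_1,\mathbf X_2)$, respectively. Then $P=Q-M$ has rank $K$, and $M$ has rank $m=N-1-J-K$. For a symmetric matrix $B$, write $B[y]=\sum_{n,l}B_{nl}\langle y_n,y_l\rangle$. In this notation,
$$\Lambda=P[\mathbf Y],\qquad \hat C=\frac1m\sum_{n,l}M_{nl}Y_n\otimes Y_l,\qquad\hat\tau=\operatorname{tr}\hat C.$$

Let $\hat\lambda_j$ be the eigenvalues of $\hat C$. We study
$$p={\Pr}^*\Big(\sum_j\hat\lambda_j\chi_j^2(K)\ge\Lambda\Big),\qquad
p^F={\Pr}^*\bigg(\frac{\sum_j\hat\lambda_j\chi_j^2(K)/K}{\sum_j\hat\lambda_j\tilde\chi_j^2(m)/m}\ge\frac{\Lambda}{K\hat\tau}\bigg).$$
The chi-squared variables are independent, and $\Pr^*$ holds the data fixed. Both values are set to 1 if $\hat\tau=0$. The first is the $p$-value of RN. The second uses the statistic of Shen and Faraway (2004) and reduces to the usual $F$ test for scalar responses.

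A $p$-value is *exact* for an error law if it converges in distribution to the uniform law under $H_0$. Let $\mathcal P_q$ be the set of nondegenerate laws with $\mathrm E\|\varepsilon_1\|^q<\infty$, so that $\mathcal P_0$ imposes no moment condition. *Exact on $\mathcal P_q$* means exact for each law in $\mathcal P_q$.

### Finite variance

Define the leverage contrasts
$$w_n=\frac1s\Big(\frac{P_{nn}}K-\frac{M_{nn}}m\Big),\qquad s^2=\frac1K+\frac1m.$$
They sum to zero. For $u>0$, put
$$\mathcal N(u)=\#\{n:|w_n|\ge u\},\qquad \mathcal S(u)=\sum_{n:|w_n|\ge u}w_n.$$
For $q\ge2$, **condition $(L_q)$** consists of the following requirements:

- (L1) $\rho:=\sum_nw_n^2\to0$.
- (L2) If $q<4$, then $\sup_N\sup_{u>0}u^{q/2}\mathcal N(u)<\infty$.
- (L3) If $q=2$, then $\sup_N\sup_{u>0}|\mathcal S(u)|<\infty$.

By Theorem 1, $p^F$ is exact on $\mathcal P_q$ if and only if $(L_q)$ holds. For $p$, one also needs $K/m\to0$.

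We always have $|w_n|\le1$ and
$$\sum_n|w_n|\le2/s\le2\sqrt K.\tag{3}$$
Thus, for fixed $K$ and $m\to\infty$, every $(L_q)$ reduces to $\max_nP_{nn}\to0$.

### Infinite variance

Now fix $J$ and $K$. Write $P_{nl}=x_n^Tx_l/N$ with $x_n\in\mathbb R^K$. The $x_n$ are the tested covariates after adjustment and standardization. Writing $\operatorname{Ave}$ for the average over $n$, we have $\operatorname{Ave}x_n=0$ and $\operatorname{Ave}x_nx_n^T=I_K$.

For $0\le q<2$, set $y_*=N^{(2-q)/(4-q)}$. **Condition $(G_q)$** consists of the following requirements:

- (G1) The empirical law of the $x_n$ converges weakly to $\mathrm N(0,I_K)$.
- (G2) For every positive sequence $y=y_N=o(y_*)$,
$$\limsup_N\operatorname{Ave}\big[|x_n|^2\min(|x_n|^2,y)\big]\le K(K+2).$$

By Theorem 4, $p$ is exact on $\mathcal P_q$ if and only if $(G_q)$ holds. For finite-dimensional errors, (G1) alone is necessary and sufficient.

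## 3. A unified framework

Suppose the errors have finite variance. Because of the intercept, we may and do center them. Put $\tau=\operatorname{tr}C$, $\sigma^2=2\sum_j\lambda_j^2$ and
$$T=\frac{\Lambda/K-\hat\tau}s,\qquad A=\frac1s\Big(\frac PK-\frac Mm\Big).$$
Under $H_0$ we have $T=A[\boldsymbol\varepsilon]=U+D$, where
$$U=\sum_{n\ne l}A_{nl}\langle\varepsilon_n,\varepsilon_l\rangle,\qquad D=\sum_nw_n\|\varepsilon_n\|^2.$$
Since $\operatorname{tr}A^2=1$, we have $\mathrm EU^2=\sigma^2(1-\rho)$.

Theorem 2 shows that, as $K\to\infty$, $U$ may be replaced by a normal variable independent of $D$. This holds even if $D$ is not tight. Condition $(L_q)$ then describes when $D$ is negligible for every law in $\mathcal P_q$.

Below two moments, a few subjects can dominate the sample. The statistic then reflects their covariate values directly, which forces (G1). In infinite dimensions, many outliers can also point in orthogonal directions. Their contribution depends on the variance of $|x_n|^2$, which forces (G2).

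## 4. Examples

**Groups of two sizes.** In a balanced one-way layout $w=0$, so $p^F$ is exact on $\mathcal P_2$ for any number of groups. Suppose instead that there are $k$ groups of size $b$ and $k$ groups of size $2b$. The weights are constant within each size class, and those of the smaller groups sum to
$$\frac1s\Big(\frac{k-1/3}{2k-1}-\frac{b-1}{3b-2}\Big)\asymp\sqrt K.$$
Hence $|w_n|\asymp\sqrt K/N$ for all $n$. Theorem 1 gives these thresholds for both $p$-values.

| Moments | Exact on $\mathcal P_q$ if and only if |
|---|---|
| $q=2$ | $K=O(1)$ |
| $2<q<4$ | $K=O(N^{2-4/q})$ |
| $q\ge4$ | $K=o(N)$ |

**Size tending to one.** Fix an integer $a\ge1$. Take $K$ groups of size $K^a$ and one control group of size $\lfloor K^{a+3/4}\rfloor$. Let the errors be symmetric, with $\Pr(\|\varepsilon_1\|^2>x)=e/(x\log^2x)$ for $x\ge e$. Their variance is finite.

Truncation at $n/\log n$ and Chebyshev's inequality show that an average of $n$ squared norms equals $\tau-(e+o_P(1))/\log n$. The control weights sum to $-(1+o(1))K^{1/4}$. Therefore
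$$D=\frac{eK^{1/4}}{\log K}\Big(\frac1{a+3/4}-\frac1{a+1}+o_P(1)\Big)\xrightarrow{P}\infty.$$
As $U=O_P(1)$, Lemma 2 shows that both tests reject a true null with probability tending to one. Yet all leverages vanish, and $K$ is an arbitrarily small power of $N$.

**Condition (L3) is not redundant.** For each $i\le2k$, take $k$ vectors with $2^i$ nonzero entries, half equal to $1$ and half to $-1$. Make all supports disjoint. Let the vectors with $i\le k$ span the range of $P$, and let the others span the range of $M$. Then $K=m=k^2$, and the weights at level $i$ have modulus $1/(\sqrt2\,k2^i)$. Thus $\rho\to0$ and $u\mathcal N(u)\le\sqrt2$, but $\sup_u\mathcal S(u)=k/\sqrt2$.

**Condition (G2) is not redundant.** Take $J=0$ and one covariate consisting of $N-1$ normal scores and the value $(N/\log N)^{1/2}$. Then (G1) holds, while (G2) fails at $y=\log^2N$. The test is exact for every scalar error law. It is not exact on $\mathcal P_q$ for any $q<2$.

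## 5. Application

In the sampling model of RN, almost every design satisfies $(L_2)$, so (2) is recovered. Corollary 1 settles when their moment assumption can be weakened. Conditionally on the covariates, this is possible precisely when the population regression residual of the tested covariates is Gaussian. In that case no error moments are needed. For bounded covariates, such as genotypes and treatment indicators, the exponent two cannot be lowered.

Theorem 3 extends the statement of RN under the alternative and corrects its remainder. In their single predictor model,
$$\Lambda=\|\beta\|^2\sum_nX_n^2+2\sum_nX_n\langle\beta,\varepsilon_n\rangle+O_P(1).$$
Hence $\Lambda-N\mathrm E[X_1^2]\|\beta\|^2$ is in general of order $\sqrt N$, although they state it as $O_P(1)$.

## 6. Discussion

Conditions $(L_q)$ and $(G_q)$ involve only the design, so the quantities in them can be examined before any phenotype is observed. The results concern a fixed error law and a fixed level, and they give no convergence rates. The case of infinite variance together with a growing number of covariates remains open.

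## Appendix A: Asymptotic results

**Assumption 1.** Model (1) holds with a nonrandom design of full column rank, $K\ge1$ and $m\to\infty$. The errors are i.i.d. with a nondegenerate law that does not depend on $N$. The design, the coefficients, $J$ and $K$ may depend on $N$.

Fix an orthonormal basis $(e_j)$ of $\mathcal H$. A law is *scalar* if it is supported on $\mathbb Re_1$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

### Finite variance

**Theorem 1.** *Let Assumption 1 hold and let $q\ge2$.*

*(a) $p^F$ is exact on $\mathcal P_q$ if and only if $(L_q)$ holds.*

*(b) $p$ is exact on $\mathcal P_q$ if and only if $(L_q)$ holds and $K/m\to0$.*

*(c) If $q>2$ and $(L_q)$ fails, then some scalar law in $\mathcal P_q$ satisfies, under $H_0$,*
$$\lim_{\alpha\downarrow0}\ \limsup_N\frac{\Pr(p^F\le\alpha)}\alpha=\infty.$$

*Parts (a) and (b) remain true when $\mathcal P_q$ is restricted to scalar laws.*

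**Theorem 2.** *Let Assumption 1 and $H_0$ hold, with $\mathrm E\|\varepsilon_1\|^2<\infty$ and $K\to\infty$. Let $Z$ be standard normal and independent of the errors. Then the Lévy distance between the laws of $T$ and $D+\sigma\sqrt{1-\rho}\,Z$ tends to zero. Moreover, with $\kappa=\operatorname{Var}\|\varepsilon_1\|^2$:*

*(a) If $\kappa<\infty$, then $p^F$ is exact if and only if $(\kappa-\sigma^2)\rho\to0$.*

*(b) If $\kappa=\infty$, then $p^F$ is exact if and only if $D\to0$ in probability.*

**Theorem 3.** *Let Assumption 1 hold with a finite-variance law for which $p^F$ is exact. Put*
$$\Delta=\int\boldsymbol\beta_2(t)^T\mathbf X_2^TQ\mathbf X_2\boldsymbol\beta_2(t)\,dt,\qquad\theta=\frac\Delta{\sqrt{K(1+K/m)}}.$$
*Then $\Lambda=\Delta+K\hat\tau+O_P(\sqrt\Delta+Ks)$. The power of $p^F$ at level $\alpha$ tends to $\alpha$ if $\theta\to0$, and to $1$ if $\theta\to\infty$. If $K\to\infty$, it equals $\Phi(\theta/\sigma-z_\alpha)+o(1)$.*

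### Infinite variance

**Theorem 4.** *Let Assumption 1 hold with $J$ and $K$ fixed, and let $0\le q<2$. Then $p$ is exact on $\mathcal P_q$ if and only if $(G_q)$ holds. If $\mathcal P_q$ is restricted to scalar laws, or to laws on finite-dimensional subspaces, the criterion is (G1) alone.*

**Corollary 1.** *Fix $J$ and $K$. Let the rows of the design be i.i.d., independent of the errors, with a finite nonsingular second moment matrix. Let $R$ be the residual in the population linear regression of the tested covariates on the intercept and nuisance covariates.*

*For almost every design sequence, $p$ is exact on $\mathcal P_2$. If $R$ is Gaussian, then almost surely $p$ is exact on $\mathcal P_0$. Otherwise, almost surely $p$ is not exact on $\mathcal P_q$ for any $q<2$.*

## Appendix B: Proofs

Write $\xi_n=\|\varepsilon_n\|^2$ and $r=q/2$. For operators, $\|\cdot\|_k$ is the Schatten norm and $\|\cdot\|_{\rm op}$ is the operator norm. The letter $c$ denotes positive constants that do not depend on $N$. We use four standard facts.

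- **(F1)** The ordered eigenvalues of nonnegative trace class operators satisfy $\sum_j|\lambda_j(C)-\lambda_j(C')|\le\|C-C'\|_1$ [Simon (2005), Chapter 1].
- **(F2)** A nonconstant quadratic polynomial $f$ of a standard Gaussian vector satisfies $\sup_a\Pr(|f-a|\le\delta\sqrt{\operatorname{Var}f})\le c\sqrt\delta$, with $c$ absolute [Carbery and Wright (2001)].
- **(F3)** If the row sums of an independent null array $(V_n)$ converge to $\mathrm N(0,v)$, then $\sum_n\mathrm E[V_n1_{|V_n|\le1}]\to0$ and $\sum_n\operatorname{Var}(V_n1_{|V_n|\le1})\to v$ [Kallenberg (2002), Theorem 5.15].
- **(F4)** Independent centered variables satisfy $\mathrm E|\sum V_n|^b\le2\sum\mathrm E|V_n|^b$ for $1\le b\le2$ [von Bahr and Esseen (1965)].

By passing to subsequences, we may assume that $K$ is constant or that $K\to\infty$.

For finite-variance errors, a *$\delta$-approximation* is a centered, finitely valued function $\eta_n=\eta(\varepsilon_n)$ with $\mathrm E\|\varepsilon_n-\eta_n\|^2\le\delta^2$. One exists for every $\delta>0$.

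**Lemma 1.** *Suppose $\mathrm E\xi_1<\infty$. If $B=B_N$ is positive semidefinite, $\operatorname{tr}B\le1$ and $\|B\|_{\rm op}\to0$, then*
$$\mathrm E\Big\|\sum_{n,l}B_{nl}\varepsilon_n\otimes\varepsilon_l-(\operatorname{tr}B)C\Big\|_1\to0.$$

*Proof.* Write $B=\sum_kb_kb_k^T$, so that the random operator is $\sum_k(b_k^T\boldsymbol\varepsilon)^{\otimes2}$. We have $\|a\otimes a-b\otimes b\|_1\le\|a-b\|(\|a\|+\|b\|)$. By Cauchy–Schwarz, passing to a $\delta$-approximation changes the operator and its mean each by at most $\delta(2\sqrt\tau+\delta)$ in expected trace norm.

After this replacement, the operator acts on a fixed finite-dimensional space. Each entry has variance at most $c\|B\|_2^2\le c\|B\|_{\rm op}$. Let $N\to\infty$ and then $\delta\to0$. ∎

Let $\Psi$ be the distribution function of $K^{-1/2}\sum_j\lambda_j(\chi_j^2(K)-K)$ if $K$ is constant, and of $\mathrm N(0,\sigma^2)$ if $K\to\infty$. It is continuous.

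**Lemma 2.** *If $\mathrm E\xi_1<\infty$, then for arbitrary coefficients*
$$p^F=1-\Psi(T)+o_P(1),\qquad p=1-\Psi\big(\sqrt{1+K/m}\,T\big)+o_P(1).$$
*In particular, $p^F$ is exact if and only if $T\Rightarrow\Psi$ under $H_0$.*

*Proof.* Lemma 1 with $B=M/m$, together with (F1), gives $\sum_j|\hat\lambda_j-\lambda_j|=o_P(1)$. Put
$$R_1=\sum_j\hat\lambda_j\frac{\chi_j^2(K)-K}{\sqrt K},\qquad R_2=\sum_j\hat\lambda_j\frac{\tilde\chi_j^2(m)-m}{\sqrt m}.$$
Replacing $\hat\lambda_j$ by $\lambda_j$ changes these by $o_P(1)$ in conditional $L^1$. Their conditional laws therefore converge in probability to $\Psi$ and $\mathrm N(0,\sigma^2)$, respectively.

By rearrangement, $p=\Pr^*(R_1\ge\sqrt{1+K/m}\,T)$ and
$$p^F={\Pr}^*\bigg(\frac{R_1/(s\sqrt K)-R_2/(s\sqrt m)}{1+R_2/(\hat\tau\sqrt m)}\ge T\bigg).$$
The denominator tends to one. The squared coefficients in the numerator sum to one, and the second vanishes in the limit if $K$ is constant. So the conditional distribution function of the ratio converges to $\Psi$, uniformly because $\Psi$ is continuous. ∎

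The next lemma is a gliding hump construction. It turns counterexamples that vary with $N$ into a single error law.

**Lemma 3.** *Let $\nu_N$ be finitely supported laws, and let $\pi_N\ge0$ satisfy $\pi_N(1+\int\|x\|^qd\nu_N)\to0$. Let $\mu_0$ be uniform on $\{\pm e_1\}$. Let $\mathcal M$ be the set of finite mixtures of $\mu_0$ and the $\nu_N$ that give $\mu_0$ positive weight. Suppose Borel sets $E_N\subset\mathcal H^N$ satisfy*
$$\limsup_N\big((1-\pi_N)\mu+\pi_N\nu_N\big)^{\otimes N}(E_N)\ge a\quad\text{for every }\mu\in\mathcal M.$$
*Then some $\mu_\infty\in\mathcal P_q$ satisfies $\limsup_N\mu_\infty^{\otimes N}(E_N)\ge a$. It is scalar if all $\nu_N$ are scalar, and symmetric if all $\nu_N$ are symmetric.*

*Proof.* Set $N_0=1$. Recursively choose $N_k>N_{k-1}$ and $\mu_k=(1-\pi_{N_k})\mu_{k-1}+\pi_{N_k}\nu_{N_k}$ so that
$$\mu_k^{\otimes N_k}(E_{N_k})\ge a-\frac1k,\qquad\pi_{N_k}\Big(N_{k-1}+\int\|x\|^qd\nu_{N_k}\Big)\le2^{-k}.$$
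The $\mu_k$ converge in total variation to a law $\mu_\infty$. It has $q$th moment at most 2 and dominates a positive multiple of $\mu_0$. Its distance from $\mu_k$ is at most $2^{-k}/N_k$, so the $N_k$-fold products differ by at most $2^{-k}$. ∎

When applying Lemma 3, we let $I_n$ indicate that observation $n$ was drawn from $\nu_N$. The $I_n$ are i.i.d. Bernoulli variables with parameter $\pi=\pi_N$.

### Proof of Theorem 2

We have $\|A\|_2=1$ and $\max_n|w_n|\le\|A\|_{\rm op}\le\min(K,m)^{-1/2}\to0$. The main task is to show that, for each $t$,
$$\mathrm Ee^{itT}-e^{-t^2\sigma^2(1-\rho)/2}\,\mathrm Ee^{itD}\to0.\tag{4}$$

*Step 1: preparation.* Replace $\varepsilon_n$ by a $\delta$-approximation $\eta_n$ in $U$, leaving $D$ unchanged. This changes $U$ in $L^2$, and changes $\sigma$, by $O(\delta)$ uniformly in $N$. It therefore suffices to prove (4) after the replacement. In Steps 1–3, $C$ and $\sigma$ refer to $\eta$.

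Let $L$ be the strictly lower triangular part of $A$. We need $\|L\|_{\rm op}\to0$, which follows from the classical argument for triangular truncation [Gohberg and Krein (1970)]. Put $A_0=L+L^T$ and $V=L-L^T$. The matrices $A_0\pm V$ are nilpotent. Adding the traces of their fourth powers gives
$$\|A_0\|_4^4+\|V\|_4^4=-4\operatorname{tr}(A_0^2V^2)-2\operatorname{tr}(A_0VA_0V)\le6\|A_0\|_4^2\|V\|_4^2.$$
Hence $\|L\|_{\rm op}\le\|L\|_4\le2\|A_0\|_4$. Also $\|A_0\|_4^4\le\|A_0\|_{\rm op}^2\le4\|A\|_{\rm op}^2\to0$.

Put $f_n=e^{itw_n\xi_n}$, $\varphi_n=\mathrm Ef_n$ and $v_N=\sum_n(1-|\varphi_n|^2)$. Then $\mathrm E|f_n-1|\le|t|\tau\|A\|_{\rm op}$. Along subsequences, either $v_N\to\infty$ or $v_N$ is bounded.

*Step 2: $v_N\to\infty$.* Here $|\mathrm Ee^{itD}|\le e^{-v_N/2}\to0$. Fix $k$. The numbers $(A^2)_{nn}$ sum to one and are uniformly small. For large $N$, we can therefore split the indices into $k$ sets, on each of which their sum is at most $2/k$. One of these sets, $\mathcal I$, contributes at least $v_N/k$ to $v_N$.

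Deleting all terms with an index in $\mathcal I$ changes $U$ by at most $c/\sqrt k$ in $L^2$. The remaining terms are independent of $(\varepsilon_n)_{n\in\mathcal I}$. Thus
$$|\mathrm Ee^{itT}|\le c/\sqrt k+e^{-v_N/(2k)}.$$
Letting $N\to\infty$ and then $k\to\infty$ proves (4).

*Step 3: $v_N$ bounded.* Write $U=\sum_n\langle\eta_n,S_n\rangle$, where $S_n=2\sum_{l<n}A_{nl}\eta_l$. The numbers $a_n=\sum_{l<n}A_{nl}^2$ sum to $(1-\rho)/2$ and are at most $\|A\|_{\rm op}^2$. Since $\mathrm E\|S_n\|^4\le ca_n^2$,
$$\sum_n\|S_n\|^2=O_P(1),\qquad\sum_n\|S_n\|^3=o_P(1).\tag{5}$$

Extend the inner product bilinearly to complex vectors, and set $b_n=\mathrm E[(f_n-\varphi_n)\eta_n]/\varphi_n$. By Cauchy–Schwarz, $\sum_n\|b_n\|^2\le cv_N$. Taylor's formula gives
$$\mathrm E\big[f_ne^{it\langle\eta_n,S_n\rangle}\mid\varepsilon_1,\dots,\varepsilon_{n-1}\big]=\varphi_n(1+\zeta_n),$$
where
$$\zeta_n=it\langle b_n,S_n\rangle-\frac{t^2}2\langle CS_n,S_n\rangle+O\big(\|A\|_{\rm op}\|S_n\|^2+\|S_n\|^3\big).$$

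The sum $\sum_n\langle b_n,S_n\rangle=2\sum_l\langle(L^Tb)_l,\eta_l\rangle$ has second absolute moment at most $c\|L\|_{\rm op}^2v_N\to0$. Lemma 1 with $B=L^TL$ gives
$$\sum_n\langle CS_n,S_n\rangle=\sigma^2(1-\rho)+o_P(1).$$
By (5), $\sum_n|\zeta_n|=O_P(1)$ and $\max_n|\zeta_n|=o_P(1)$. Consequently $\Gamma_n=\prod_{l\le n}\varphi_l(1+\zeta_l)$ satisfies
$$\Gamma_N=\gamma_N+o_P(1),\qquad\gamma_N=e^{-t^2\sigma^2(1-\rho)/2}\prod_n\varphi_n.$$
Since $v_N$ is bounded and $\varphi_n\to1$ uniformly, eventually $|\gamma_N|\ge2c_0$ for some $c_0>0$.

We finish with the stopping argument behind the principle of conditioning [Jakubowski (1986)]. The sequence $\Gamma_n$ is predictable and has nonincreasing modulus. Stop
$$\Gamma_n^{-1}\prod_{l\le n}f_le^{it\langle\eta_l,S_l\rangle}$$
at the last $n\le N$ with $|\Gamma_n|\ge c_0$. This gives a martingale with mean one, bounded by $1/c_0$. With probability tending to one it is not stopped before $N$. Its terminal value $\mathcal E_N$ thus satisfies $e^{itT}-\gamma_N\mathcal E_N=o_P(1)$. Bounded convergence proves (4).

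*Step 4: conclusions.* Return to the original errors. Both $T$ and $D+\sigma\sqrt{1-\rho}\,Z$ lie within $\sigma$ of $D$ in $L^2$. The difference $d_N(t)$ in (4) is therefore bounded in modulus by $2\sigma|t|$.

Add an independent $\mathrm N(0,\delta^2)$ variable to each. By Fourier inversion, the resulting distribution functions differ by at most
$$\frac1{2\pi}\int\frac{|d_N(t)|}{|t|}e^{-\delta^2t^2/2}\,dt\to0.$$
Since $\delta$ is arbitrary, the Lévy distance tends to zero.

By (4) and Lemma 2, exactness is equivalent to
$$\mathrm Ee^{itD}-e^{-t^2\sigma^2\rho/2}\to0\quad\text{for every }t.\tag{6}$$
If $\kappa<\infty$, expanding the characteristic function of $D=\sum_nw_n(\xi_n-\tau)$ gives $\mathrm Ee^{itD}=e^{-t^2\kappa\rho/2}+o(1)$. This proves (a).

If $\kappa=\infty$, Fatou's lemma gives
$$\frac{1-|\mathrm Ee^{iu\xi_1}|^2}{u^2}=\mathrm E\,\frac{1-\cos(u(\xi_1-\xi_2))}{u^2}\to\infty\quad\text{as }u\to0.$$
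Hence $|\mathrm Ee^{iD}|\le e^{-h_N\rho}$ for some $h_N\to\infty$. So (6) forces $\rho\to0$, and so does $D=o_P(1)$. When $\rho\to0$, these two statements are equivalent. This proves (b). ∎

### Proof of Theorem 1

*Sufficiency in (a).* Suppose $K$ is constant. Then $\max_n|x_n|^2/N=\max_nP_{nn}\to0$. Apply Lindeberg's theorem to $\delta$-approximations and let $\delta\to0$. This shows that $N^{-1/2}\sum_nx_n\otimes\varepsilon_n$ converges in law in $\mathcal H^K$ to $K$ independent $\mathrm N(0,C)$ elements. Its squared norm is $\Lambda$, so (2) holds and $T\Rightarrow\Psi$.

Suppose $K\to\infty$. By (6), it suffices to prove $D=o_P(1)$. For $q\ge4$ we have $\mathrm ED^2=\kappa\rho\to0$. For $1\le r<2$, define
$$\psi_1(x)=\sum_n\min(w_n^2x^2,1),\qquad\psi_2(x)=x\sum_nw_n1_{|w_n|x\ge1}.$$
Let $D_0=\sum_nw_n\xi_n1_{|w_n|\xi_n<1}$. Both $\Pr(D\ne D_0)$ and $\operatorname{Var}D_0$ are at most $\mathrm E\psi_1(\xi_1)$. Since $\sum_nw_n=0$, we also have $\mathrm ED_0=-\mathrm E\psi_2(\xi_1)$.

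Each $|\psi_i(x)|$ is at most $\rho x^2$, so it tends to zero pointwise. By (L2),
$$\psi_1(x)=x^2\int_0^{1/x}2u\mathcal N(u)\,du\le cx^r.\tag{7}$$
Also $|\psi_2(x)|=x|\mathcal S(1/x)|\le cx^r$. For $r=1$ this is (L3). For $r>1$ it follows from
$$|\mathcal S(u)|\le u\mathcal N(u)+\int_u^\infty\mathcal N(v)\,dv\le cu^{1-r}.$$
Dominated convergence gives $D=o_P(1)$.

*Necessity in (a), and part (c).* If $(L_q)$ fails, one of three cases occurs along a subsequence. In Cases 2 and 3, inequality (3) forces $K\to\infty$.

*Case 1: $\rho\to\rho_0>0$.* Take scalar Laplace errors with variance one, so that $\kappa=5$ and $\sigma^2=2$. If $K\to\infty$, the proof of Theorem 2 gives $T\Rightarrow\mathrm N(0,2+3\rho_0)$. The ratio of this tail to the $\mathrm N(0,2)$ tail diverges.

If $K$ is constant, then for large $N$ some $P_{nn}\ge c^2$. The $n$th column of $P$, divided by $\sqrt{P_{nn}}$, is a unit vector $b$ in the range of $P$ with $b_n\ge c$. By symmetry,
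$$\Pr(\Lambda\ge y^2)\ge\Pr(b^T\boldsymbol\varepsilon\ge y)\ge\tfrac14e^{-\sqrt2y/c}.$$
The limiting reference tail is $\Pr(\chi^2(K)\ge y^2)=e^{-(1+o(1))y^2/2}$. In both situations, exactness fails and the conclusion of (c) holds.

*Case 2: $\rho\to0$, $r<2$ and $\max_uu^r\mathcal N(u)\to\infty$.* Let $u=u_N\le1$ attain the maximum. In Lemma 3, take $\pi=1/\mathcal N(u)$ and $\nu_N$ uniform on $\{\pm u^{-1/2}e_1\}$. Then $\pi u^{-r}\to0$.

For each $\mu\in\mathcal M$, the observations drawn from $\mu$ contribute to $D$ a term with mean zero and variance $O(\rho)$. Hence
$$D=D'+o_P(1),\qquad D'=\sum_na_nI_n,\qquad a_n=w_n/u.\tag{8}$$
There are exactly $1/\pi$ indices with $|a_n|\ge1$. The probabilities that none of them, or exactly one of them, has $I_n=1$ both tend to $1/e$. Given the other indicators, at least one of these two events implies $|D'|\ge1/2$. Thus $\Pr(|D'|\ge1/2)\ge1/3$ for large $N$.

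Lemma 3 with $E_N=\{|D|\ge1/4\}$ yields a symmetric scalar law in $\mathcal P_q$ for which $D$ does not tend to zero. By (6), exactness fails.

For (c), let $1<b<r$. Maximality of $u$ gives $\pi\#\{n:|a_n|\ge y\}\le y^{-r}$ for all $y>0$. Therefore
$$\pi\sum_{|a_n|<1}a_n^2\le\frac2{2-r},\qquad\pi\sum_{|a_n|\ge1}|a_n|^b\le\frac r{r-b}.$$
Since $D'=\sum_na_n(I_n-\pi)$, these bounds and (F4) give $\mathrm E|D'|^b\le c$. Moreover, $\mathrm E(D')_+=\mathrm E|D'|/2\ge1/12$. Hölder's inequality now gives $\Pr(D'\ge1/24)\ge c_1>0$, with $c_1$ independent of $\mu$.

Apply Lemma 3 with $E_N=\{D\ge1/25\}$. For the resulting law, Theorem 2 and Lemma 2 give
$$\limsup_N\Pr(p^F\le\alpha)\ge c_1\Big[1-\Phi\Big(z_\alpha-\frac1{25\sigma}\Big)\Big].$$
The ratio of the right side to $\alpha$ diverges as $\alpha\downarrow0$.

*Case 3: $q=2$, (L1) and (L2) hold, and $|\mathcal S(u)|\to\infty$ for some $u=u_N$.* Define $\nu_N$ as in Case 2 and take $\pi=u/|\mathcal S(u)|$. Then $\pi/u\to0$, and (8) holds.

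As $\pi\mathcal N(u)\to0$, with probability tending to one no index with $|w_n|\ge u$ has $I_n=1$. The remaining part of $D'$ has mean $-\operatorname{sign}\mathcal S(u)$. By (7), its variance is at most $\pi\psi_1(1/u)\le c\pi/u\to0$. So $|D|\to1$ in probability. Lemma 3 and (6) again show that exactness fails.

*Part (b).* If $K/m\to0$, Lemma 2 gives $p-p^F=o_P(1)$, and (a) applies. Otherwise $K/m\ge c$ along a subsequence, on which $K\to\infty$. For standard normal scalar errors $\kappa=\sigma^2=2$, so Theorem 2 gives $T\Rightarrow\Psi$. The factor $\sqrt{1+K/m}$ in Lemma 2 then prevents $p$ from being exact. ∎

### Proof of Theorem 3

The estimator $\hat C$ does not depend on the coefficients. Expanding $P[\mathbf Y]$ gives
$$T=A[\boldsymbol\varepsilon]+\theta+R_N,\qquad R_N=\frac2{Ks}\sum_n\big\langle(P\mathbf X_2\boldsymbol\beta_2)_n,\varepsilon_n\big\rangle.$$
By exactness, $A[\boldsymbol\varepsilon]\Rightarrow\Psi$. Also
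$$\mathrm ER_N^2\le\frac{4\lambda_1\Delta}{(Ks)^2}\le\frac{4\lambda_1\theta}{\sqrt K}.$$
This gives the expansion of $\Lambda$. The power statements follow from Lemma 2 along subsequences on which $\theta$ converges in $[0,\infty]$. ∎

### Proof of Theorem 4

*Step 1: reduction.* Let $G$ be the Gram matrix of the $\varepsilon_n-\bar\varepsilon$, and put $g=\|G\|_2$. The nonzero eigenvalues $\gamma_j$ of $G$ are those of $\Sigma_0=\sum_n(\varepsilon_n-\bar\varepsilon)^{\otimes2}$. Under $H_0$, $N\Lambda=G[x]$. Let $F_G$ be the distribution function of $\sum_j\gamma_j\chi_j^2(K)$. This is the conditional law of $G[z]$ for i.i.d. $z_n\sim\mathrm N(0,I_K)$.

We have $m\hat C=\Sigma_0-\sum_{k\le J+K}(b_k^T\boldsymbol\varepsilon)^{\otimes2}$, where the $b_k$ are orthonormal and each has coordinate sum zero. The average of $\|b_k^T\boldsymbol\varepsilon\|^2$ over permutations of the errors is $\operatorname{tr}G/(N-1)$. Since $\operatorname{tr}G\le\sqrt Ng$,
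$$\|N\hat C-\Sigma_0\|_1=O_P(\operatorname{tr}G/N)=o_P(g).$$

By (F2), changing the argument of $F_G$ by $o_P(g)$, or its weights by $o_P(g)$ in $\ell^1$, changes its value by $o_P(1)$. With (F1), this gives
$$p=1-F_G(G[x])+o_P(1).\tag{9}$$
The argument also applies when the error law varies with $N$, provided $\Pr(g>0)\to1$.

*Step 2: for each law in $\mathcal P_q$, $\operatorname{tr}G/g=o_P(y_*)$.* The following bounds hold with probability tending to one. Nondegeneracy gives $g\ge\|\Sigma_0\|_{\rm op}\ge cN$. If $\Pr(\|\varepsilon_1\|\le b)>1/2$, projection on the direction of $\bar\varepsilon$ gives $g\ge(N/2)(\|\bar\varepsilon\|-b)_+^2$. Together these yield $g\ge cN(1+\|\bar\varepsilon\|^2)$.

Thus $a_n=G_{nn}/g$ satisfies $a_n\le c(1+\xi_n)/N$ and $\sum_na_n^2\le1$. Fix $h>0$ and apply Hölder's inequality to the indices with $\xi_n>h$:
$$\sum_na_n\le c(1+h)+\Big(\sum_{\xi_n>h}a_n^r\Big)^{1/(2-r)}\le c(1+h)+cy_*\big(\operatorname{Ave}[(1+\xi_n)^r1_{\xi_n>h}]\big)^{1/(2-r)}.$$
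The law of large numbers, followed by $h\to\infty$, proves the claim. Choose a deterministic $y\to\infty$ with $y=o(y_*)$ and $\Pr(\sum_na_n\le y)\to1$.

*Step 3: sufficiency.* We use a coupling in the spirit of Hájek (1961). Take the first $N$ terms of an i.i.d. $\mathrm N(0,I_K)$ sequence independent of the errors. Relabel them as $z_1,\dots,z_N$ so as to minimize $\operatorname{Ave}|x_n-z_n|^2$.

By (G1) and $\operatorname{Ave}|x_n|^2=K$, both empirical laws converge to $\mathrm N(0,I_K)$ in quadratic Wasserstein distance. So the minimum tends to zero almost surely. Since the errors are exchangeable, $F_G(G[z])$ is uniform given $g>0$. Center the $z_n$, which leaves $G[z]$ unchanged.

Put $B_{nl}=x_n^Tx_l-z_n^Tz_l$. Then $B$ and $G$ have zero row sums, and $\|B\|_2=o(N)$ almost surely. By (9) and (F2), it remains to prove
$$\sum_{n,l}B_{nl}G_{nl}=o_P(g).\tag{10}$$
Condition on the $z_n$ and on the unordered errors. The labeling of the errors is then uniform.

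For the off-diagonal terms, let $s_2(B)$, $s_3(B)$ and $s_4(B)$ be the sums of $B_{nl}^2$, $B_{nl}B_{nk}$ and $B_{nl}B_{kj}$ over distinct indices. Zero row sums give
$$s_2+s_3=\sum_nB_{nn}^2,\qquad2s_2+4s_3+s_4=(\operatorname{tr}B)^2.$$
So $|s_2|,|s_3|\le\|B\|_2^2$ and $|s_4|\le(N+6)\|B\|_2^2$. The same bounds hold for $G$. With $(N)_k$ the falling factorial, the conditional second moment of $\sum_{n\ne l}B_{nl}G_{nl}$ is
$$\frac{2s_2(B)s_2(G)}{(N)_2}+\frac{4s_3(B)s_3(G)}{(N)_3}+\frac{s_4(B)s_4(G)}{(N)_4}\le\frac{c\|B\|_2^2g^2}{N^2}=o(g^2).$$

For the diagonal terms, write $B_{nn}=d_n+d_n'$ with $d_n'=|x_n|^21_{|x_n|^2>y}$. The average in (G2) equals
$$\operatorname{Ave}\big[|x_n|^41_{|x_n|^2\le y}\big]+y\operatorname{Ave}d_n'.$$
By (G1), the first term has lower limit at least $K(K+2)$, the Gaussian fourth moment. Hence (G2) forces the first term to converge to $K(K+2)$ and the second to zero.

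The truncated fourth powers are therefore uniformly integrable under the empirical laws. So are the $|z_n|^4$, almost surely. Together with $\operatorname{Ave}|x_n-z_n|^2\to0$, this gives $\operatorname{Ave}d_n^2\to0$. Also $\operatorname{Ave}B_{nn}=O_P(N^{-1/2})$ and $y=o(\sqrt N)$, so $\operatorname{Ave}d_n=o_P(1/y)$.

The sum $\sum_nd_na_n$ has conditional mean $(\operatorname{Ave}d_n)\sum_na_n=o_P(1)$. Its conditional variance is at most $\sum_nd_n^2/(N-1)\to0$. The nonnegative sum $\sum_nd_n'a_n$ has conditional mean $(\operatorname{Ave}d_n')\sum_na_n=o_P(1)$. This proves (10).

If the errors lie in a $k$-dimensional subspace, then $\sum_na_n\le\sqrt k$, so $y$ may diverge arbitrarily slowly. Under (G1) the $|x_n|^2$ are uniformly integrable, and the inequality in (G2) holds for every sufficiently slow $y$. Thus (G1) suffices in that case.

*Step 4: necessity of (G1).* Suppose $p$ is exact for all scalar laws in $\mathcal P_q$. For such laws, exactness means $\Lambda/\hat\tau\Rightarrow\chi^2(K)$. The empirical laws of the $x_n$ are tight. Pass to a subsequence on which they converge, and let $V_1,V_2,\dots$ be i.i.d. from the limit, with characteristic function $\varphi$.

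Fix $\gamma>0$ and $b\in\{0,1\}$. Let $\iota,\iota_1,\iota_2,\dots$ be independent random signs with mean $b$. Take $\pi=\gamma/N$, $\omega=N\log N$, and $\nu_N$ the law of $\iota\sqrt\omega\,e_1$. Then $\pi\omega^r\to0$. Fix $\mu\in\mathcal M$. The number of outliers, $\sum_nI_n$, is asymptotically Poisson with mean $\gamma$.

Given no outliers, $\Lambda/\hat\tau\Rightarrow\chi^2(K)$ by hypothesis. Given $k\ge1$ outliers, their positions are uniform, so their leverages $1-M_{nn}$ are $O_P(1/N)$. The other observations contribute $O_P(\sqrt N)$ to both $\sum_nx_n\varepsilon_n$ and $|M\boldsymbol\varepsilon|$. Hence $N\hat\tau/\omega\to k$ in probability, and
$$\Lambda/\hat\tau\Rightarrow|\iota_1V_1+\dots+\iota_kV_k|^2/k.\tag{11}$$

The unconditional limit is a Poisson mixture that does not depend on $\mu$. It must equal $\chi^2(K)$. Otherwise Lemma 3, applied to $\{p\le\alpha\}$ or its complement for a suitable $\alpha$, would contradict exactness. Comparing power series in $\gamma$ shows that every limit in (11) is $\chi^2(K)$.

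The law of the length of a random vector determines the spherical averages of its characteristic function. Therefore $(\operatorname{Re}\varphi+ib\operatorname{Im}\varphi)^k$ has average $e^{-kt^2/2}$ on the sphere of radius $t$. Taking $b=0$ and $k=1,2$ shows that $\operatorname{Re}\varphi$ has zero variance on this sphere, so it equals $e^{-t^2/2}$ there. Taking $b=1$ and $k=2$ then gives $\operatorname{Im}\varphi=0$. This proves (G1).

*Step 5: necessity of (G2).* Suppose (G1) holds, but along a subsequence the average in (G2) exceeds $K(K+2)+c$ for some $y=o(y_*)$. Then $y\to\infty$, because for constant $y$ the average has a limit below $K(K+2)$.

Take $\pi=y^2/N$ and $\omega=hN/y$, where $h\to\infty$ so slowly that
$$\pi\omega^r=h^r(y/y_*)^{2-r}\to0.$$
Let $\nu_N$ be uniform on $\{\sqrt\omega\,e_j:N^3<j\le2N^3\}$, and fix $\mu\in\mathcal M$. With probability tending to one, the outliers are orthogonal to each other and to the support of $\mu$. Their number $k=\sum_nI_n$ satisfies $k/y^2\to1$ in probability.

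Consequently,
$$G[x]=\omega\sum_nI_n|x_n|^2+O_P(N).$$
In trace norm, $\Sigma_0$ differs from $\omega$ times a rank $k$ projection by $O_P(N+\omega k/N)$. Both remainders are $o_P(\omega y)$, and so $g/(\omega y)\to1$ in probability. Step 1 and the normal approximation to $\chi^2(Kk)$ give
$$p=1-\Phi\big(W/\sqrt{2K}\big)+o_P(1),\qquad W=\frac1y\sum_nI_nv_n,\qquad v_n=|x_n|^2-K.$$

Suppose $W\Rightarrow\mathrm N(0,2K)$. Its summands form a null array since $\pi\to0$. Using $v_n\ge-K$ and $\operatorname{Ave}v_n=0$, we obtain from (F3)
$$y\operatorname{Ave}[v_n1_{v_n>y}]\to0,\qquad\operatorname{Ave}[v_n^21_{v_n\le y}]\to2K.$$
The average in (G2) would then be at most
$$\operatorname{Ave}[(v_n+K)^21_{v_n\le y}]+2y\operatorname{Ave}[v_n1_{v_n>y}]\to2K+K^2,$$
a contradiction.

Along a further subsequence, $p$ therefore converges to a nonuniform law. This law does not depend on $\mu$, because $W$ does not. Lemma 3, applied as in Step 4, gives a law in $\mathcal P_q$ for which $p$ is not exact. ∎

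### Proof of Corollary 1

Let $W_n$ be the $n$th row of $\mathbf X_1$, written as a column, and let $R_n$ be the population residual for subject $n$. We may take $x_n=\hat\Sigma^{-1/2}(R_n-\hat BW_n)$. Here $\hat B$ is the sample regression coefficient of $R_n$ on $W_n$, and $\hat\Sigma$ is the sample residual covariance.

Almost surely $\hat B\to0$, $\hat\Sigma\to\Sigma=\operatorname{Cov}R$ and $\max_n|x_n|^2/N\to0$. Theorem 1 gives exactness on $\mathcal P_2$. The empirical law of the $x_n$ converges almost surely to the law of $\Sigma^{-1/2}R$. Thus (G1) holds precisely when $R$ is Gaussian.

In that case $\mathrm E(|R_1||W_1|)^{4/3}<\infty$ by Hölder's inequality. The Marcinkiewicz–Zygmund strong law gives $\hat B=o(N^{-1/4})$, so
$$\operatorname{Ave}|\hat BW_n|^4\le N\|\hat B\|_{\rm op}^4\big(\operatorname{Ave}|W_n|^2\big)^2\to0.$$
Hence $\operatorname{Ave}|x_n|^4\to K(K+2)$, which implies (G2). Theorem 4 completes the proof. ∎

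## References

Akritas, M. G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. *J. Amer. Statist. Assoc.* **99**.

Anatolyev, S. (2012). Inference in regression models with many regressors. *J. Econometrics* **170**.

Anatolyev, S. and Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *J. Econometrics* **236**.

Arnold, S. F. (1980). Asymptotic validity of F tests for the ordinary linear model and the multiple correlation model. *J. Amer. Statist. Assoc.* **75**.

Bhansali, R. J., Giraitis, L. and Kokoszka, P. S. (2007). Convergence of quadratic forms with nonvanishing diagonal. *Statist. Probab. Lett.* **77**.

Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests. *Biometrika* **49**.

Calhoun, G. (2011). Hypothesis testing in linear regression when k/n is large. *J. Econometrics* **165**.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**.

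de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**.

Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. Amer. Math. Soc.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* **32**.

Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1**.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* **14**.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Lou, Z., Zhang, X. and Wu, W. B. (2023). High dimensional analysis of variance in multivariate linear regression. arXiv:2301.04209.

Reimherr, M. and Nicolae, D. (2014). A functional data analysis approach for genetic association studies. *Ann. Appl. Stat.* **8**, 406–429.

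Shen, Q. and Faraway, J. (2004). An F test for linear models with functional responses. *Statist. Sinica* **14**.

Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd ed. Amer. Math. Soc.

Steinberger, L. (2016). The relative effects of dimensionality and multiplicity of hypotheses on the F-test in linear regression. *Electron. J. Stat.* **10**.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**.

Xia, L., Feng, O. Y., Feng, Y., Xu, M. and Samworth, R. J. (2026). Is the regression F-test doubly robust? arXiv:2609.39905.

Zhang, J.-T. and Chen, J. (2007). Statistical inferences for functional data. *Ann. Statist.* **35**.

Zhang, Z., Ding, P., Zhou, W. and Shi, C. (2026). A duality of the F distribution. arXiv:2610.28690.
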